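# Counting Factors Under Unknown Noise: Finite Sample Error Control at the Oracle Detection Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Choosing the number of latent factors is a basic step in unsupervised learning. When every feature has its own unknown noise level, the standard tool is parallel analysis. Its known finite sample guarantee covers only data with no factors, and strong factors can make it miss weaker ones. This article removes both limitations. We construct polynomial time estimators that overestimate the number of factors with probability at most $\alpha$, for every sample size, dimension, rank and signal. One estimator is calibrated for Gaussian noise. The other allows each feature an arbitrary unknown symmetric noise law, with no moment assumption. In the proportional regime, with incoherent loadings and light tails, they detect every factor above the phase transition of an oracle that knows all noise variances. This holds however unequal the variances are and however strong the other factors are, and the threshold cannot be lowered. Symmetry can be dropped at the cost of a factor $\sqrt2$ in the threshold. We also prove that Horn's usual rule can overestimate with probability arbitrarily close to one, while its upper edge variant is valid under Gaussian noise.

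**Index Terms:** Factor analysis, rank selection, parallel analysis, heteroscedastic noise, distribution free inference.

## I. Introduction

A factor model explains the dependence among many features by a few latent variables. Deciding how many requires separating the singular values due to signal from those due to noise. That separation depends on the noise variances, whose estimation usually depends on the number of factors. We avoid this circularity by using upper bounds on the noise levels. These bounds hold for every signal, and they are nearly tight when the signal is spread over many features.

### A. Notations used

The $j$th column of $\mathbf X$ is $\mathbf x_j$, and $\mathbf X_{\mathcal A}$ consists of the columns indexed by $\mathcal A$. We write $\sigma_r(\cdot)$ and $\lambda_r(\cdot)$ for the $r$th largest singular value and eigenvalue, $\|\cdot\|$ for the operator norm, and $[p]=\{1,\dots,p\}$. A standard Gaussian matrix has i.i.d. $\mathcal N(0,1)$ entries. The $(1-\alpha)$ quantile of $T$ is the smallest $t$ with $\mathbb P(T\le t)\ge1-\alpha$. Throughout, $n\ge3$, $p\ge2$ and $0<\alpha<1$.

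### B. Problem statement

We observe $n$ samples of $p$ features,
$$\mathbf X=\mathbf F\mathbf L^T+\mathbf N\in\mathbb R^{n\times p}.\tag{1}$$
The scores $\mathbf F\in\mathbb R^{n\times k_0}$ are arbitrary and independent of $\mathbf N$. The loadings $\mathbf L\in\mathbb R^{p\times k_0}$ are fixed and have rank $k_0$. The entries of $\mathbf N$ are independent, and those in column $j$ share an unknown law $P_j$.

When $P_j$ has variance $\psi_j\in(0,\infty)$, put $\boldsymbol\Psi=\mathrm{diag}(\psi_j)$ and
$$\mathbf Y=\mathbf X\boldsymbol\Psi^{-1/2}=\mathbf F\mathbf B^T+\mathbf Z,\qquad \mathbf B=\boldsymbol\Psi^{-1/2}\mathbf L .$$
The strength of factor $r$ is $\theta_r=\sigma_r(\mathbf B)^2$. Let $\mathbf V\in\mathbb R^{p\times k_0}$ be an orthonormal basis of the column space of $\mathbf B$, with rows $\mathbf v_j^T$. The coherence is $\mu=p\max_j\|\mathbf v_j\|_2^2\ge k_0$. Detection needs some restriction on $\mu$, because a factor that loads on one feature can be absorbed into that feature's noise.

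We seek an efficient estimator $\hat k$ with two properties.

**P1)** $\mathbb P(\hat k>k_0)\le\alpha$ for all $n,p,k_0,\mathbf F,\mathbf L$ and all admissible noise laws.

**P2)** If $p/n\to\gamma$, incoherent factors with $\theta_r>\sqrt\gamma$ are detected with probability tending to one. No bound is placed on $\theta_1$ or on the ratios $\psi_i/\psi_j$.

TABLE I lists the noise scenarios and our results.

| Scenario | Unknown law $P_j$ | P1 | Detection threshold under the conditions of Section V |
|---|---|---|---|
| Gaussian | $\mathcal N(0,\psi_j)$ | Theorem 2 | $\sqrt\gamma$ (optimal) |
| Symmetric | any law symmetric about $0$ | Theorem 4 | $\sqrt\gamma$ (optimal) |
| General | any law | Corollary 1 | $\sqrt{2\gamma}$ |

*TABLE I: Noise scenarios. Optimality is over the whole scenario.*

### C. Prior art

Parallel analysis (PA) compares the observed spectrum with that of simulated noise [1], permuted data [2] or sign flipped data [3]. Dobriban [4] showed that permutation PA asymptotically retains the components that separate from the noise, provided that permutation destroys the signal. The finite sample error guarantees of these randomization methods concern $k_0=0$ [3].

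Strong factors raise the reference spectrum of PA and hide weaker factors. This is called shadowing, and Dobriban and Owen [5] proposed deflation to counter it. Other methods use the covariance spectrum [6], [7], the correlation spectrum [8], or an estimated whitening [9], [10]. Their guarantees on the selected rank are asymptotic and restrict the signal or the noise variances. Some of them allow noise outside (1), such as variances that change across samples.

For isotropic noise of known variance, interlacing gives finite sample bounds at every rank [11]. The conditional tests in [12] also assume such noise. Universal inference [13], applied to factor analysis in [14], is valid in finite samples. It requires a parametric model and the global maximum of a nonconvex likelihood. We know of no earlier estimator with both P1 and P2, even for Gaussian noise.

We use several earlier ideas. Guttman [15] bounded noise variances by regression residual variances and obtained a population lower bound on the number of factors. Such residual variances were used in PA in [16]. Kallummil and Kalyani [17] select sparse regression models using residual ratios, exploiting that these no longer depend on the noise scale once the signal is projected out. We use the same cancellation for each feature. Lemma 4 adapts the moment comparison of Bandeira and van Handel [18].

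### D. Contributions of this article

We give estimators satisfying P1 and P2 in the Gaussian and symmetric scenarios. Each feature is divided by the size of its residual after regression on other features, which we call its anchors.

For Gaussian noise, the resulting statistic is bounded pathwise by the same statistic computed from pure noise. For symmetric noise, we show that an independent shift rarely makes a noise vector look much smaller. We combine this with a sharp norm bound for self-normalized random matrices. We also determine which of two standard forms of Horn's rule satisfies P1.

### E. Outline of this article

Section II examines PA and the oracle benchmark. Section III treats Gaussian noise, and Section IV treats unknown noise laws. Section V fixes the hyper-parameters and establishes P2. Longer proofs are in the appendices.

## II. Existing algorithms and associated guarantees

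### A. Horn's parallel analysis

Let $\bar{\mathbf X}$ be $\mathbf X$ with its columns scaled to unit length. Let $h_r$ be the $(1-\alpha)$ quantile of $\sigma_r(\bar{\mathbf G})$, where $\mathbf G$ is an $n\times p$ standard Gaussian matrix. The usual *pairwise* rule retains components $r=1,2,\dots$ while $\sigma_r(\bar{\mathbf X})>h_r$. The *upper edge* rule uses $h_1$ at every step.

**Theorem 1.** *In the Gaussian scenario:*

1. *The upper edge rule satisfies P1.*
2. *For every $\alpha$, the supremum over $n,p$ and models (1) of the pairwise rule's overestimation probability is one.*

*Proof.* See Appendix B. ∎

Neither rule satisfies P2.

**Example 1.** Let $\mathbf F$ and $\mathbf N$ be standard Gaussian and $k_0=2$. Give the first factor loading $a$ on every feature. Give the second loadings $\pm\sqrt{\theta/p}$, with each sign on half the features. If $p/n\to\gamma$, all squared column norms are $n(1+a^2+o_P(1))$. Hence
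$$\sigma_2(\bar{\mathbf X})\le\frac{\sqrt\theta+1+\sqrt\gamma}{\sqrt{1+a^2}}+o_P(1),$$
whereas $h_1,h_2\to1+\sqrt\gamma$. For any $\theta$, a large enough $a$ hides the second factor.

### B. The oracle benchmark

An oracle that knows $\boldsymbol\Psi$ can count the singular values of $\mathbf Y$ that separate from the noise edge $\sqrt n+\sqrt p$. For standardized scores, factor $r$ separates when $\theta_r>\sqrt\gamma$ [19], [20]. Below this value, a single Gaussian factor with a uniformly random direction cannot be detected consistently [21].

## III. Anchored parallel analysis

This section assumes Gaussian noise. Fix $0\le m<\min(n,p)$. For each $j$, choose a set $\mathcal A_j\subseteq[p]\setminus\{j\}$ of $m$ anchors, independently of the data. For any matrix with $p$ columns, define
$$d_j(\mathbf X)=\min_{\mathbf c}\|\mathbf x_j-\mathbf X_{\mathcal A_j}\mathbf c\|_2,\qquad T_r(\mathbf X)=\sigma_r\big(\mathbf X\mathbf D(\mathbf X)^{-1}\big),$$
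where $\mathbf D(\mathbf X)=\mathrm{diag}(d_j(\mathbf X))$. Thus column $j$ of $\bar{\mathbf X}$ is divided by its residual ratio $d_j(\mathbf X)/\|\mathbf x_j\|_2$, which is positive almost surely. Rescaling columns leaves $T_r$ unchanged, so $T_r(\mathbf X)=T_r(\mathbf Y)$.

### A. Behaviour of the anchored residuals

Put $k_{max}=\min(n-m,p)-1$.

**Lemma 1.** *If $k_0\le k_{max}$, there is an $(n-k_0)\times p$ standard Gaussian matrix $\mathbf W$, independent of the anchors, such that $T_{k_0+1}(\mathbf X)\le T_1(\mathbf W)$ almost surely.*

*Proof.* Condition on $\mathbf F$. Choose $\mathbf Q\in\mathbb R^{n\times(n-k_0)}$ with orthonormal columns and $\mathbf Q^T\mathbf F=\mathbf 0$. Then $\mathbf W=\mathbf Q^T\mathbf Y=\mathbf Q^T\mathbf Z$ is standard Gaussian. Multiplication by $\mathbf Q^T$ cannot lengthen a residual, so $d_j(\mathbf Y)\ge d_j(\mathbf W)>0$. Since $\mathbf I-\mathbf Q\mathbf Q^T$ has rank $k_0$, fact F1 of Appendix A gives
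$$\sigma_{k_0+1}\big(\mathbf Y\mathbf D(\mathbf Y)^{-1}\big)\le\|\mathbf W\mathbf D(\mathbf Y)^{-1}\|\le\|\mathbf W\mathbf D(\mathbf W)^{-1}\|.\qquad∎$$

For detection, the residuals must also not be much larger than the noise. The next lemma shows that random anchors reproduce the signal in each feature with small coefficients. Its bound does not involve the factor strengths.

**Lemma 2.** *Let $k_0\ge1$ and $m\ge16\mu$, and let each $\mathcal A_j$ be uniformly random. With probability at least $1-pk_0e^{-m/(16\mu)}$, every $j$ has a vector $\mathbf c_j$ with*
$$\mathbf v_j=\sum_{i\in\mathcal A_j}\mathbf c_j[i]\,\mathbf v_i,\qquad\|\mathbf c_j\|_2^2\le4\mu/m.$$
*The same linear relation holds among the rows of $\mathbf B$ and among the columns of $\mathbf F\mathbf B^T$.*

*Proof.* See Appendix C. ∎

### B. The estimator and its finite sample guarantees

Given the anchors, let $t_k$ be the $(1-\alpha)$ quantile of $T_1(\mathbf W)$ for an $(n-k)\times p$ standard Gaussian matrix $\mathbf W$. Define
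$$\hat k=\min\{0\le k\le k_{max}:T_{k+1}(\mathbf X)\le t_k\},\tag{2}$$
with $\hat k=k_{max}+1$ if the set is empty.

**Theorem 2.** *In the Gaussian scenario, $\hat k$ satisfies P1 for every choice of anchors.*

*Proof.* If $k_0>k_{max}$, overestimation is impossible. Otherwise, $\hat k>k_0$ implies $T_{k_0+1}(\mathbf X)>t_{k_0}$. By Lemma 1, this has probability at most $\alpha$. ∎

**Remark 1.** One may replace $t_k$ by the $\lceil(1-\alpha)(R+1)\rceil$th smallest of $R\ge1/\alpha$ simulated values of $T_1(\mathbf W)$. Theorem 2 still holds, by exchangeability.

**Theorem 3.** *In the Gaussian scenario, let $k_0\ge1$, $0<\beta\le\alpha$ and $\ell=\log(4p^2/\beta)$. Use uniformly random anchors with $16\mu\ell\le m\le n/2$. Put $\epsilon_1=\mu/m$, $\epsilon_2=\sqrt{\ell/n}$ and*
$$1+\epsilon=\frac{(1+2\epsilon_2)(1+16\epsilon_1+2\epsilon_2)}{1-\epsilon_1-2\epsilon_2}=1+O(\epsilon_1+\epsilon_2).$$
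*With probability at least $1-\beta$,*
$$\hat k\ge\#\big\{r\le k_0:\ \sigma_r(\mathbf X\boldsymbol\Psi^{-1/2})>(1+\epsilon)(\sqrt n+\sqrt p)\big\}.$$

*Proof.* See Appendix C. ∎

Thus $\hat k$ retains every factor that clears the oracle's noise edge by a relative margin $\epsilon$. Given $\mu$, this margin depends on neither the factor strengths nor the noise variances.

## IV. Cross-fitted anchors for unknown noise laws

We now assume only that each $P_j$ is symmetric. Heavy tails can concentrate a noise column on a few entries, so Gaussian critical values no longer apply. We therefore bound both the Euclidean norm and the largest entry of each noise column.

### A. Behaviour of residuals without moment assumptions

**Lemma 3.** *Let $\boldsymbol\xi\in\mathbb R^\nu$ have i.i.d. symmetric entries, and fix $\mathbf g\in\mathbb R^\nu$. For every $t>0$,*
$$\mathbb P\big(\|\boldsymbol\xi+\mathbf g\|_2^2<\|\boldsymbol\xi\|_2^2-2t\|\boldsymbol\xi\|_\infty^2\big)\le2e^{-t},\tag{3}$$
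$$\mathbb P\big(\|\boldsymbol\xi+\mathbf g\|_\infty<\tfrac15\|\boldsymbol\xi\|_\infty\big)\le1/\nu.\tag{4}$$

**Lemma 4.** *Let $1\le q\le\sqrt n$ be an integer. Suppose that $\mathbf U\in\mathbb R^{n\times p}$ has independent columns, each with a law invariant under coordinate permutations and coordinate sign changes. Suppose also that $\|\mathbf u_j\|_2\le1$ and $\|\mathbf u_j\|_\infty\le1/q$. Then $\mathbb P(\|\mathbf U\|>\tau)\le\alpha/3$, where*
$$\tau=\Big(\frac{6n}{\alpha}\Big)^{1/(2q)}\Big(1+\sqrt{\frac pn}+\frac4{\sqrt q}\Big).\tag{5}$$

Both lemmas are proved in Appendix D.

### B. The estimator and its finite sample guarantee

When $p$ is comparable to $n$, the event in (4) may occur for a few columns. We cannot identify those columns, so we require the evidence for a factor to survive their removal. Removing whole groups of columns keeps this search small. TABLE II gives the procedure.

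| Step | Operation |
|---|---|
| Input | $\mathbf X$, $\alpha$, anchors, and integers $1\le q\le\sqrt n$ and $K\ge1$. |
| 1 | Split the rows into two fixed halves, each of size at least $n_0=\lfloor n/2\rfloor$. |
| 2 | Regress $\mathbf x_j$ on $\mathbf X_{\mathcal A_j}$ by least squares on each half, and evaluate the residuals on the other half. Collect them in $\mathbf e_j\in\mathbb R^n$. |
| 3 | Set $\rho_j^2=\Vert\mathbf e_j\Vert_2^2+25\big(q^2+4\log(12p/\alpha)\big)\Vert\mathbf e_j\Vert_\infty^2$. Put $w_j=1/\rho_j$, or $w_j=0$ if $\rho_j=0$. |
| 4 | Assign the columns independently and uniformly to $K$ groups. Set $b=\lfloor6p/(\alpha n_0)\rfloor$. |
| 5 | For each choice of $\min(b,K)$ groups, delete their columns from $\mathbf X\,\mathrm{diag}(w_j)$ and count the singular values above $\tau$. |
| Output | The smallest count, $\tilde k$. |

*TABLE II: The cross-fitted estimator.*

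**Theorem 4.** *In the symmetric scenario, $\tilde k$ satisfies P1.*

*Proof.* On either half of the rows, $\mathbf e_j=\boldsymbol\xi+\mathbf g$, where $\boldsymbol\xi$ is the noise in column $j$ on that half. The vector $\mathbf g$ is determined by the signal, the anchors, the other columns and the other half of column $j$. It is therefore independent of $\boldsymbol\xi$, and Lemma 3 applies conditionally on $\mathbf g$. We define three events.

First, take $t=\log(12p/\alpha)$ in (3) and use a union bound over the $2p$ half columns. With probability at least $1-\alpha/3$,
$$\|\mathbf e_j\|_2^2\ge\|\mathbf n_j\|_2^2-4t\|\mathbf n_j\|_\infty^2\qquad\text{for all }j.$$

Second, call $j$ bad if the event in (4) occurs on either half. The expected number of bad columns is at most $2p/n_0$. By Markov's inequality, there are at most $b$ bad columns with probability at least $1-\alpha/3$.

Third, put
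$$\omega_j^2=\|\mathbf n_j\|_2^2+q^2\|\mathbf n_j\|_\infty^2,\qquad\mathbf u_j=\mathbf n_j/\omega_j,$$
with $\mathbf u_j=\mathbf 0$ when $\omega_j=0$. Lemma 4 gives $\|\mathbf U\|\le\tau$ with probability at least $1-\alpha/3$.

Suppose all three events hold. If $j$ is not bad, then $25\|\mathbf e_j\|_\infty^2\ge\|\mathbf n_j\|_\infty^2$. The first event then gives $\rho_j\ge\omega_j$, so $w_j\omega_j\le1$.

Some choice in Step 5 deletes all bad columns. Let $\mathcal J$ be the columns it retains. Reweighting and deleting columns cannot increase the rank of the signal. By F1,
$$\sigma_{k_0+1}\big(\mathbf X_{\mathcal J}\,\mathrm{diag}(w_j)\big)\le\|\mathbf U_{\mathcal J}\,\mathrm{diag}(w_j\omega_j)\|\le\|\mathbf U\|\le\tau .$$
Hence $\tilde k\le k_0$. ∎

## V. Choice of hyper-parameters and the detection threshold

### A. Choice of $m$, $q$ and $K$

P1 holds for all admissible hyper-parameters. For P2, take uniformly random anchors and
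$$m=\min\big(p-1,\lfloor n/\log n\rfloor\big),\quad q=\min\big(\lceil\log^2n\rceil,\lfloor\sqrt n\rfloor\big),\quad K=\lceil\log_2n\rceil .\tag{6}$$
These choices use only $n$ and $p$. Step 5 needs at most $2^K\le2n$ singular value decompositions, so $\tilde k$ is computable in polynomial time.

### B. Detection at the oracle threshold

Consider a sequence of models satisfying the following conditions.

**A1)** $p/n\to\gamma\in(0,\infty)$, $k_0\ge1$ is fixed, and $\alpha\log n\to\infty$. In particular, $\alpha$ may be fixed.

**A2)** The entries of $\mathbf F$ and $\mathbf Z$ are independent and centered, with unit variances and uniformly bounded sub-Gaussian norms.

**A3)** $\mu=o(p/\log^2p)$.

**Theorem 5.** *Assume A1–A3 and use (6). Let $r\le k_0$ satisfy $\liminf\theta_r>\sqrt\gamma$.*

1. *$\mathbb P(\tilde k\ge r)\to1$.*
2. *In the Gaussian scenario, $\mathbb P(\hat k\ge r)\to1$.*

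*Conversely, fix $\alpha$ and $0<\theta<\sqrt\gamma$. No estimator satisfying P1 for Gaussian noise detects a factor with probability tending to one along every sequence satisfying A1–A3 with $k_0=1$ and $\theta_1=\theta$. This remains true if $\boldsymbol\Psi$ is known.*

*Proof.* See Appendix E. ∎

Suppose that $\liminf\theta_{k_0}>\sqrt\gamma$ and $\alpha=(\log n)^{-1/2}$. Then, in its own noise scenario, each estimator equals $k_0$ with probability tending to one. In Example 1, both recover the two factors for every $a>0$ and every $\theta>\sqrt\gamma$.

**Corollary 1.** *For arbitrary laws $P_j$ and $n\ge6$, apply TABLE II to the $\lfloor n/2\rfloor$ differences of disjoint pairs of rows, divided by $\sqrt2$. The resulting estimator satisfies P1. Under A1–A3, it is at least $r$ with probability tending to one if $\liminf\theta_r>\sqrt{2\gamma}$.*

*Proof.* The differences follow (1) with the same loadings and symmetric noise. Conditions A1–A3 are preserved, with $2\gamma$ in place of $\gamma$. Apply Theorems 4 and 5. ∎

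## VI. Conclusions

The number of factors admits a finite sample lower confidence bound with no assumption on the individual noise laws. For symmetric noise, this guarantee is compatible with detection at the threshold of an oracle that knows the variances, and strong factors cause no shadowing.

Three limitations remain. The constants in TABLE II are conservative, so that estimator needs very large samples to have power. The factor $\sqrt2$ for asymmetric noise is not shown to be necessary. Finally, our guarantees require noise that is independent across features.

## Appendix A: Standard facts

**F1.** If $\mathrm{rank}(\mathbf S)\le k$, then $\sigma_{k+1}(\mathbf S+\mathbf E)\le\|\mathbf E\|$. Multiplying columns by numbers in $[0,1]$ increases no singular value.

**F2** ([22]). A 1-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $\sqrt{2\ell}$ with probability at most $e^{-\ell}$. The same holds for the lower tail. An $n\times p$ standard Gaussian matrix has $\mathbb E\|\mathbf G\|\le\sqrt n+\sqrt p$. Also, $\mathbb E\chi_\nu\ge\sqrt{\nu-1}$.

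**F3** (matrix Chernoff bound, [23]). Sample $m$ matrices without replacement from a finite family of positive semidefinite $k\times k$ matrices of norm at most $R$. Let $\mathbf H$ be their sum and $s=\lambda_{\min}(\mathbb E\mathbf H)$. Then $\mathbb P(\lambda_{\min}(\mathbf H)\le s/2)\le ke^{-s/(8R)}$.

**F4** ([22, Theorem 4.6.1]). Let a $\nu\times d$ matrix, $d\le\nu$, have entries as in A2. With probability at least $1-2e^{-t^2}$, all its singular values lie within $C(\sqrt d+t)$ of $\sqrt\nu$. Here $C$ depends only on the sub-Gaussian bound.

**F5** (isotropic law outside the spectrum, [24]). Let $\mathbf Z$ be as in A2, let $p/n\to\gamma$, and fix $x>1+\sqrt\gamma$. Write
$$\mathcal H(\mathbf Z)=\frac1{\sqrt n}\begin{pmatrix}\mathbf 0&\mathbf Z\\ \mathbf Z^T&\mathbf 0\end{pmatrix},\qquad\boldsymbol\Pi=\mathrm{diag}(g_1\mathbf I_n,g_2\mathbf I_p).$$
Here $(g_1,g_2)$ is the positive solution of $g_1=(x-\gamma g_2)^{-1}$, $g_2=(x-g_1)^{-1}$ that vanishes as $x\to\infty$. For fixed $\epsilon,D>0$, deterministic unit vectors $\mathbf u,\mathbf v$ and all large $n$, with probability at least $1-n^{-D}$,
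$$\|\mathcal H(\mathbf Z)\|<x,\qquad\big|\mathbf u^T\big[(x\mathbf I-\mathcal H(\mathbf Z))^{-1}-\boldsymbol\Pi\big]\mathbf v\big|\le\epsilon .$$
As $x\downarrow1+\sqrt\gamma$, we have $(g_1,g_2)\to(1,\gamma^{-1/2})$.

## Appendix B: Proof of Theorem 1

*Statement 1.* We may assume $k_0<\min(n,p)$. Condition on $\mathbf F$, and define $\mathbf Q$ and $\mathbf W$ as in the proof of Lemma 1. Column $j$ of $\mathbf Q^T\bar{\mathbf X}$ is
$$\frac{\mathbf w_j}{\sqrt{\|\mathbf w_j\|_2^2+\zeta_j}},\qquad\zeta_j=\|(\mathbf I-\mathbf Q\mathbf Q^T)\mathbf y_j\|_2^2 .$$
The $\zeta_j$ are independent noncentral $\chi^2_{k_0}$ variables, independent of $\mathbf W$. They can be coupled with independent central $\chi^2_{k_0}$ variables $\zeta_j'\le\zeta_j$, also independent of $\mathbf W$.

Replacing $\zeta_j$ by $\zeta_j'$ cannot decrease the operator norm, and it produces a matrix distributed as $\mathbf Q^T\bar{\mathbf G}$. Therefore
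$$\mathbb P\big(\sigma_{k_0+1}(\bar{\mathbf X})>h_1\big)\le\mathbb P\big(\|\mathbf Q^T\bar{\mathbf X}\|>h_1\big)\le\mathbb P\big(\|\bar{\mathbf G}\|>h_1\big)\le\alpha .$$

*Statement 2.* Take $k_0=k$, $p=20k$, and standard Gaussian $\mathbf F$ and $\mathbf N$. Let factor $i$ have loading one on features $2i-1$ and $2i$, and zero elsewhere. The population correlation matrix has eigenvalues $3/2$, $1$ and $1/2$, with multiplicities $k$, $18k$ and $k$.

Fix $k$ and let $n\to\infty$. Since every $h_r\to1$, the first $k$ components are retained with probability tending to one. Let $\mathbf E_d$ be a symmetric $d\times d$ matrix with zero diagonal and i.i.d. standard normal entries above it. The central limit theorem and first order eigenvalue perturbation give
$$\sqrt n\big(\sigma_{k+1}(\bar{\mathbf X})^2-1\big)\Rightarrow\lambda_1(\mathbf E_{18k}),\qquad\sqrt n\big(\sigma_{k+1}(\bar{\mathbf G})^2-1\big)\Rightarrow\lambda_{k+1}(\mathbf E_{20k}).$$

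The semicircle law on $[-2,2]$ gives $[1.8,2]$ mass less than $0.03<1/20$. Also, $2\sqrt{0.9}>1.8$. Hence, as $k\to\infty$,
$$\mathbb P\big(\lambda_{k+1}(\mathbf E_{20k})<1.8\sqrt p\big)\to1,\qquad\mathbb P\big(\lambda_1(\mathbf E_{18k})>1.8\sqrt p\big)\to1 .$$
Choose $k$ large and then $n$ large. The first limit gives $h_{k+1}^2\le1+1.8\sqrt{p/n}$. By the second, component $k+1$ is retained with probability arbitrarily close to one. ∎

## Appendix C: Proofs of Lemma 2 and Theorem 3

*Proof of Lemma 2.* Let $\mathbf H_j=\sum_{i\in\mathcal A_j}\mathbf v_i\mathbf v_i^T$. Each summand has norm at most $\mu/p\le1/2$, and
$$\mathbb E\mathbf H_j=\frac m{p-1}(\mathbf I-\mathbf v_j\mathbf v_j^T)\succeq\frac m{2p}\mathbf I .$$
By F3 and a union bound, $\mathbf H_j\succeq\frac m{4p}\mathbf I$ for all $j$ with the stated probability. Take $\mathbf c_j[i]=\mathbf v_i^T\mathbf H_j^{-1}\mathbf v_j$. This gives the required representation, with $\|\mathbf c_j\|_2^2=\mathbf v_j^T\mathbf H_j^{-1}\mathbf v_j\le4\mu/m$. The last claim follows from $\mathbf B=\mathbf V\mathbf V^T\mathbf B$. ∎

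*Proof of Theorem 3.* Put $\nu=n-m\ge\max(m,n/2)$. The assumptions give $k_0\le k_{max}$, $\epsilon_1\le1/32$ and $\epsilon_2^2\le1/32$. In particular, $1-\epsilon_1-2\epsilon_2>1/2$. Note also that $\sqrt{2\ell}\le2\epsilon_2\sqrt\nu$.

We first bound the critical values. Let $k<k_0$, and let $\mathbf W$ be $(n-k)\times p$ standard Gaussian. Then $d_j(\mathbf W)\sim\chi_{\nu-k}$, whose mean is at least $\sqrt{\nu-k_0}\ge\sqrt\nu(1-\epsilon_1)$. Apply F2 to these $p$ variables and to $\|\mathbf W\|$. Since $(p+1)e^{-\ell}\le\alpha$,
$$t_k\le\frac{(1+2\epsilon_2)(\sqrt n+\sqrt p)}{\sqrt\nu\,(1-\epsilon_1-2\epsilon_2)}.\tag{7}$$

Next we bound the residuals. Condition on $\mathbf F$ and on anchors satisfying Lemma 2. Let $\mathbf s_j$ be column $j$ of $\mathbf F\mathbf B^T$. Let $\mathbf P_j$ project onto the orthogonal complement of the span of $\mathbf Y_{\mathcal A_j}$. This projection has rank $\nu$ and is independent of $\mathbf z_j$. Lemma 2 gives
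$$\mathbf P_j\mathbf s_j=\mathbf P_j(\mathbf s_j-\mathbf Y_{\mathcal A_j}\mathbf c_j)=-\mathbf P_j\mathbf Z_{\mathcal A_j}\mathbf c_j .$$
Since $2\ell\le n$, F2 yields $\|\mathbf P_j\mathbf s_j\|_2^2\le4n\|\mathbf c_j\|_2^2\le16n\epsilon_1$, except with probability $e^{-\ell}$.

Given $\mathbf Z_{\mathcal A_j}$, the residual $d_j(\mathbf Y)=\|\mathbf P_j(\mathbf s_j+\mathbf z_j)\|_2$ is 1-Lipschitz in $\mathbf z_j$. Its mean is at most $(\nu+\|\mathbf P_j\mathbf s_j\|_2^2)^{1/2}$. A second application of F2 gives
$$\max_jd_j(\mathbf Y)\le\sqrt{\nu+16n\epsilon_1}+\sqrt{2\ell}\le\sqrt\nu\,(1+16\epsilon_1+2\epsilon_2).\tag{8}$$
Including the anchor event, the total failure probability is at most $(pk_0+2p)e^{-\ell}\le\beta$.

Finally, F1 gives $T_{k+1}(\mathbf X)\ge\sigma_r(\mathbf Y)/\max_jd_j(\mathbf Y)$ for $k<r$. If $r\le k_0$ and $\sigma_r(\mathbf Y)>(1+\epsilon)(\sqrt n+\sqrt p)$, then (7) and (8) imply $T_{k+1}(\mathbf X)>t_k$ for every $k<r$. Thus $\hat k\ge r$. ∎

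## Appendix D: Proofs of Lemmas 3 and 4

*Proof of Lemma 3.* Both events are empty if $\mathbf g=\mathbf 0$, so assume otherwise. Projecting orthogonally to $\mathbf g$ gives
$$\|\boldsymbol\xi+\mathbf g\|_2^2\ge\|\boldsymbol\xi\|_2^2-\langle\boldsymbol\xi,\mathbf g/\|\mathbf g\|_2\rangle^2 .$$
Given the magnitudes $|\xi_i|$, this inner product is a Rademacher sum whose squared coefficients total at most $\|\boldsymbol\xi\|_\infty^2$. Hoeffding's inequality proves (3).

For (4), put $a=\|\mathbf g\|_\infty$ and $s=\mathbb P(\xi_1>a/2)\le1/2$. On the event in (4), the triangle inequality gives $\|\boldsymbol\xi\|_\infty<5a/4$. Hence every $\xi_i$ lies in the open interval $J_i=(-g_i-a/4,\,-g_i+a/4)$.

Choose an index with $|g_i|=a$. By symmetry, its interval has probability at most $s$. Every other interval falls into one of two cases.

- If $0\in J_i$, then $J_i\subset(-a/2,a/2)$, so its probability is at most $1-2s$.
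- If $0\notin J_i$, then it lies on one side of zero, so its probability is at most $1/2$.

Both bounds are at most $1-s$. By independence, the event has probability at most $s(1-s)^{\nu-1}\le1/\nu$. ∎

*Proof of Lemma 4.* Expand $\mathbb E\,\mathrm{tr}(\mathbf U\mathbf U^T)^q$ over closed walks of length $2q$ in the complete bipartite graph on rows and columns. By sign invariance, only walks that traverse every edge an even number of times contribute.

For a column $\mathbf u$, exchangeability and Maclaurin's inequality give
$$\mathbb E[u_1^2\cdots u_s^2]=\binom ns^{-1}\mathbb E\sum_{i_1<\dots<i_s}u_{i_1}^2\cdots u_{i_s}^2\le n^{-s}.$$
Bound each further squared entry by $q^{-2}$ and use independence of the columns. A walk with $e$ distinct edges then contributes at most $q^{-2q}(q^2/n)^e$.

Group the walks by shape, that is, up to relabelling of rows and of columns. A shape with $a$ row vertices and $c$ column vertices has $a,c\le q$. It is connected, so $e\ge a+c-1$. It has at most $n^ap^c$ labellings. Since $q^2\le n$, its total contribution is at most
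$$q^{-2q}\,\frac n{q^2}\,(q^2)^a\,(pq^2/n)^c .$$

Let $\mathbf G$ be standard Gaussian of size $n'\times p'$, where $n'=q^2+q$ and $p'=\lceil pq^2/n\rceil+q$. In the expansion for $\mathbf G$, the same shape has at least $(q^2)^a(pq^2/n)^c$ labellings. Each has expectation at least one. Summing over shapes gives
$$\mathbb E\|\mathbf U\|^{2q}\le q^{-2q}\frac n{q^2}\,\mathbb E\,\mathrm{tr}(\mathbf G\mathbf G^T)^q\le2n\,q^{-2q}\,\mathbb E\|\mathbf G\|^{2q}.$$
Integrating the tail bound in F2 yields $\mathbb E(\|\mathbf G\|-\sqrt{n'}-\sqrt{p'})_+^{2q}\le2^qq!\le(2q)^q$. Consequently,
$$q^{-1}\big(\mathbb E\|\mathbf G\|^{2q}\big)^{1/(2q)}\le\frac{\sqrt{n'}+\sqrt{p'}+\sqrt{2q}}q\le1+\sqrt{\frac pn}+\frac4{\sqrt q}.$$
Markov's inequality and (5) complete the proof. ∎

## Appendix E: Proof of Theorem 5

We first give a version of the outlier argument of [20] that needs no upper bound on the signal.

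**Lemma 5.** *For every $\theta>\sqrt\gamma$ there is $x>1+\sqrt\gamma$ with the following property. Let $\mathbf Z$ be as in F5, and let $\mathbf M$ be deterministic, of fixed rank $k$, with $\sigma_r(\mathbf M)^2\ge n\theta$. Then $\mathbb P(\sigma_r(\mathbf M+\mathbf Z)\le x\sqrt n)\le n^{-2}$ for all large $n$.*

*Proof.* Choose $x$ so that $\theta g_1g_2>1$, and then $\eta>0$ with $1+\eta<\sqrt{\theta g_1g_2}$. Write the singular value decomposition as $\mathbf M/\sqrt n=\mathbf O_1\boldsymbol\Delta\mathbf O_2^T$. Put
$$\mathbf O=\mathrm{diag}(\mathbf O_1,\mathbf O_2),\qquad\mathbf R=(x\mathbf I-\mathcal H(\mathbf Z))^{-1},\qquad\mathbf H=\mathbf O^T\mathbf R\mathbf O .$$
Apply F5 to the $4k^2$ entries of $\mathbf H$. With probability at least $1-n^{-2}$, the resolvent exists and $\mathbf H\succeq(1+\eta)^{-1}\mathrm{diag}(g_1\mathbf I_k,g_2\mathbf I_k)$.

Let $\mathbf a\in\mathbb R^k$ be nonzero and supported on its first $r$ coordinates. Set $\mathbf d=(\sqrt{g_1}\,\mathbf a,\sqrt{g_2}\,\mathbf a)$ and $\mathbf y=\mathbf R\mathbf O\mathbf H^{-1}\mathbf d$. Then $\mathbf O^T\mathbf y=\mathbf d$, and
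$$\begin{aligned}\mathbf y^T\big(\mathcal H(\mathbf M+\mathbf Z)-x\mathbf I\big)\mathbf y&=2\sqrt{g_1g_2}\,\mathbf a^T\boldsymbol\Delta\mathbf a-\mathbf d^T\mathbf H^{-1}\mathbf d\\&\ge2\big(\sqrt{\theta g_1g_2}-1-\eta\big)\|\mathbf a\|_2^2>0 .\end{aligned}$$
The map $\mathbf a\mapsto\mathbf y$ is linear and injective. By the Courant–Fischer theorem, $\mathcal H(\mathbf M+\mathbf Z)$ has at least $r$ eigenvalues above $x$. ∎

Now fix $\theta$ with $\sqrt\gamma<\theta<\liminf\theta_r$, and take $x$ from Lemma 5. By F4, $\sigma_{k_0}(\mathbf F)=(1+o_P(1))\sqrt n$.

*Statement 2.* We have $\sigma_r(\mathbf F\mathbf B^T)\ge\sigma_{k_0}(\mathbf F)\sqrt{\theta_r}$. Lemma 5, applied conditionally on $\mathbf F$, gives $\mathbb P(\sigma_r(\mathbf Y)>x\sqrt n)\to1$. Apply Theorem 3 with $\beta=1/n$. By A3 and (6), its assumptions hold for large $n$ and $\epsilon\to0$. This proves the claim.

*Statement 1.* The proof has three steps.

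**Step 1: the weights.** With probability tending to one, Lemma 2 supplies vectors with $\max_j\|\mathbf c_j\|_2=o(1)$. Let $\boldsymbol\Xi_{j,h}$ be the restriction of $[\mathbf F,\mathbf Z_{\mathcal A_j},\mathbf z_j]$ to half $h$ of the rows. Let $\mathbf b_i^T$ be row $i$ of $\mathbf B$. On that half,
$$\mathbf y_j-\mathbf Y_{\mathcal A_j}\mathbf c=\boldsymbol\Xi_{j,h}\,\mathbf a_j(\mathbf c),\qquad\mathbf a_j(\mathbf c)=\Big(\mathbf b_j-\sum_{i\in\mathcal A_j}\mathbf c[i]\mathbf b_i,\ -\mathbf c,\ 1\Big).$$
Since $k_0+m+1=o(n)$, F4 shows that all singular values of all $\boldsymbol\Xi_{j,h}$ are $(1+o_P(1))\sqrt{n/2}$, uniformly.

A least squares fit $\hat{\mathbf c}$ has a training residual no larger than that of $\mathbf c_j$. Hence, uniformly over columns and halves,
$$1\le\|\mathbf a_j(\hat{\mathbf c})\|_2\le(1+o_P(1))\|\mathbf a_j(\mathbf c_j)\|_2=1+o_P(1).$$
The singular value bounds on the other half now give $\|\mathbf e_j\|_2^2=(1+o_P(1))n\psi_j$, uniformly in $j$.

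Given the training half, each held out entry of $\mathbf e_j/\sqrt{\psi_j}$ has sub-Gaussian norm $O(\|\mathbf a_j(\hat{\mathbf c})\|_2)$. A union bound gives $\max_j\|\mathbf e_j\|_\infty^2/\psi_j=O_P(\log n)$. Its multiplier in TABLE II is $O(\log^4n)$. Therefore
$$\max_j\big|\rho_j^2/(n\psi_j)-1\big|=o_P(1).\tag{9}$$

**Step 2: deleting groups.** For each group, the sum of $\|\mathbf v_j\|_2^2$ over its members has mean $k_0/K$ and variance at most $\mu k_0/(pK)$. By Chebyshev's inequality and a union bound, all these sums are at most $2k_0/K$, except with probability at most $\mu K^2/p=o(1)$. In the same way, all groups have at most $2p/K$ members with probability tending to one.

By A1, $b/K=O(1/(\alpha\log n))\to0$. Thus every retained set $\mathcal J$ in TABLE II satisfies $|\mathcal J|/n\to\gamma$ and
$$\sum_{j\in\mathcal J}\mathbf b_j\mathbf b_j^T\succeq(1-2k_0b/K)\,\mathbf B^T\mathbf B .$$
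With probability tending to one, the signal in every $\mathbf Y_{\mathcal J}$ therefore has rank $k_0$ and squared $r$th singular value at least $n\theta$.

**Step 3: detection.** Condition on such groups and scores. Lemma 5 holds along every sequence satisfying its hypotheses. Taking the worst retained set for each $n$ shows that its bound is uniform over these sets. There are at most $2n$ of them, so
$$\mathbb P\Big(\min_{\mathcal J}\sigma_r(\mathbf Y_{\mathcal J})>x\sqrt n\Big)\to1 .$$
By (9) and F1, every matrix examined in TABLE II has $r$th singular value at least $x-o_P(1)$, uniformly. By (5) and (6), $\tau\to1+\sqrt\gamma<x$. Hence $\mathbb P(\tilde k\ge r)\to1$.

*The converse.* Let $\mathbb P_0$ be the law of standard Gaussian data. Let $\mathbb P_1$ be the law obtained by drawing $\mathbf v$ uniformly from the unit sphere and then drawing independent rows from $\mathcal N(\mathbf 0,\mathbf I+\theta\mathbf v\mathbf v^T)$. For $\theta<\sqrt\gamma$, the two laws of the sample eigenvalues are mutually contiguous [21]. The likelihood ratio of $\mathbb P_1$ to $\mathbb P_0$ depends only on these eigenvalues, so the full laws are also mutually contiguous.

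With probability tending to one, $p\|\mathbf v\|_\infty^2\le5\log p$, which implies A3. An estimator that detects along every admissible sequence would therefore output zero with $\mathbb P_1$ probability tending to zero. By contiguity, the same would hold under $\mathbb P_0$. This contradicts P1, which requires that probability to be at least $1-\alpha$. ∎

## References

[1] J. L. Horn, "A rationale and test for the number of factors in factor analysis," *Psychometrika*, 1965.

[2] A. Buja and N. Eyuboglu, "Remarks on parallel analysis," *Multivariate Behav. Res.*, 1992.

[3] D. Hong, Y. Sheng and E. Dobriban, "Selecting the number of components in PCA via random signflips," arXiv:2012.02985.

[4] E. Dobriban, "Permutation methods for factor analysis and PCA," *Ann. Statist.*, 2020.

[5] E. Dobriban and A. B. Owen, "Deterministic parallel analysis: an improved method for selecting factors and principal components," *J. R. Stat. Soc. B*, 2019.

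[6] A. Onatski, "Determining the number of factors from empirical distribution of eigenvalues," *Rev. Econ. Stat.*, 2010.

[7] Z. T. Ke, Y. Ma and X. Lin, "Estimation of the number of spiked eigenvalues in a covariance matrix by bulk eigenvalue matching analysis," *J. Amer. Statist. Assoc.*, 2023.

[8] J. Fan, J. Guo and S. Zheng, "Estimating number of factors by adjusted eigenvalues thresholding," *J. Amer. Statist. Assoc.*, 2022.

[9] W. Leeb and E. Romanov, "Optimal spectral shrinkage and PCA with heteroscedastic noise," arXiv:1811.02201.

[10] B. Landa and Y. Kluger, "The Dyson equalizer: adaptive noise stabilization for low-rank signal detection and recovery," *Inf. Inference*, 2025.

[11] I. M. Johnstone, "On the distribution of the largest eigenvalue in principal components analysis," *Ann. Statist.*, 2001.

[12] Y. Choi, J. Taylor and R. Tibshirani, "Selecting the number of principal components: estimation of the true rank of a noisy matrix," *Ann. Statist.*, 2017.

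[13] L. Wasserman, A. Ramdas and S. Balakrishnan, "Universal inference," *Proc. Natl. Acad. Sci.*, 2020.

[14] D. Strieder and M. Drton, "On the choice of the splitting ratio for the split likelihood ratio test," *Electron. J. Stat.*, 2022.

[15] L. Guttman, "Some necessary conditions for common-factor analysis," *Psychometrika*, 1954.

[16] R. G. Montanelli and L. G. Humphreys, "Latent roots of random data correlation matrices with squared multiple correlations on the diagonal: a Monte Carlo study," *Psychometrika*, 1976.

[17] S. Kallummil and S. Kalyani, "Generalized residual ratio thresholding," arXiv:1912.08637.

[18] A. S. Bandeira and R. van Handel, "Sharp nonasymptotic bounds on the norm of random matrices with independent entries," *Ann. Probab.*, 2016.

[19] J. Baik, G. Ben Arous and S. Péché, "Phase transition of the largest eigenvalue for nonnull complex sample covariance matrices," *Ann. Probab.*, 2005.

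[20] F. Benaych-Georges and R. R. Nadakuditi, "The singular values and vectors of low rank perturbations of large rectangular random matrices," *J. Multivariate Anal.*, 2012.

[21] A. Onatski, M. J. Moreira and M. Hallin, "Asymptotic power of sphericity tests for high-dimensional data," *Ann. Statist.*, 2013.

[22] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[23] J. A. Tropp, "Improved analysis of the subsampled randomized Hadamard transform," *Adv. Adapt. Data Anal.*, 2011.

[24] A. Knowles and J. Yin, "Anisotropic local laws for random matrices," *Probab. Theory Related Fields*, 2017.
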